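\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Err}{Err}

\title{The Limits of Functional Regression Oracles\\ under Adversarial Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
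\begin{document}
\maketitle

\begin{abstract}
Hu, Ai, Bates and Simchi-Levi learn context-dependent cumulative distribution functions (CDFs) by truncating the spectrum of a design integral operator. With i.i.d.\ contexts and eigendecay parameter $\gamma$, they obtain regret $\tilde O(T^{\frac{3\gamma+2}{2(\gamma+2)}})$, and they ask whether their oracle can be carried over to adversarial contexts. For every $\gamma\le1/3$, we show that it cannot keep this rate. Even if it is refitted in every round and its cutoff exponent is retuned, a context sequence fixed in advance forces regret $T^{\frac{1+\gamma}2-o(1)}$. We then determine what is gained by replacing truncation with another spectral filter. A filter has dimension-free cumulative bias if and only if it is a signed mixture of ridge regressions, and we find the exact constant. For a regular filter that is analytic in a sector of half-angle $\alpha$, the best regret exponent of inverse gap weighting against an adaptive adversary is exactly $\frac12+\frac{\gamma(2-\alpha/\pi)}{2(1+\gamma)}$. Truncation, gradient flow and ridge have $\alpha=0$, $\pi/2$ and $\pi$. The lower bounds come from an explicit cycle of two rank-one updates, which makes the oracle repeat the same mistake once for every new dimension.
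\end{abstract}

\section{Introduction}

A decision maker who learns the whole distribution of an outcome can optimize its mean, its variance or another utility with one algorithm. Hu, Ai, Bates and Simchi-Levi \cite{HABS} develop this idea for outcomes whose CDF is an unknown mixture of infinitely many known CDFs. Their regression oracle discards the small eigenvalues of the design operator, solves least squares on the remaining eigenspace, and projects onto the admissible mixtures.

Their regret bound needs i.i.d.\ contexts, but their in-sample guarantee holds for every fixed design. They therefore ask whether an online oracle for adversarial contexts can be built on their method. The difficulty is that an online oracle is scored on the next context, while the retained eigenspace moves as data arrive. Part of the coefficient function can be learned and later discarded again. This leads to the following question.

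\begin{center}\itshape
How much does spectral truncation lose under adversarial contexts,\\ and which modifications of it remove the loss?
\end{center}

Section~\ref{sec:model} recalls the model and introduces a family of oracles containing that of \cite{HABS}. Section~\ref{sec:reg} determines their online regression error, and Section~\ref{sec:alg} determines the resulting regret. All proofs are in the appendices.

\subsection{Related Works}

{\bf Contextual Bandits.}
Foster and Rakhlin \cite{FR} reduce contextual bandits with adversarial contexts to online regression. Foster, Han, Qian and Rakhlin \cite{FHQR} study the conversion of offline estimators into online ones, and show that it fails in general if only the latest offline estimate is used. Their lower bounds are the closest in purpose to ours. There the adversary chooses the offline oracle. Here the oracle is a fixed standard estimator, and the adversary controls only the instance and its contexts.

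{\bf Spectral Regularization.}
With i.i.d.\ data, truncation (principal component regression), early stopping and ridge attain the same rates for a coefficient of bounded norm \cite{BPR,BM}. Finer comparisons favor truncation. Its fixed-design risk is at most four times that of ridge \cite{DFKU}. For classes of random designs, gradient descent dominates ridge \cite{Wu}, and truncation dominates all monotone filters \cite{Kim}, up to constants. We show that adversarial sequences reverse this order, by polynomial factors.

{\bf Functional and Online Regression.}
Zhang, Makur and Azizzadenesheli \cite{ZMA} introduce linear regression of CDFs and prove self-normalized bounds for ridge. That ridge predicts well online is classical \cite{AW,Vovk,ZK}. So is the elliptical potential argument, which turns an in-sample bound into an online bound at the cost of one factor of the effective dimension \cite{APS}. Our upper bounds interpolate between these two known estimates. Our main contributions are the lower bounds and the converse to the ridge guarantee, which we have not found in earlier work.

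\subsection{Our Contributions}

{\bf A counterexample: Truncation under adversarial contexts.}
We construct two-armed instances with the mean utility that satisfy every assumption of \cite{HABS} except that of i.i.d.\ contexts. For $\gamma\le1/3$ their oracle, including its projection, incurs regret at least $T^{\frac{2\gamma+1}{\gamma+2}-o(1)}$. Retuning the cutoff exponent or smoothing the cutoff cannot bring this below $T^{\frac{1+\gamma}2-o(1)}$ (Corollary~\ref{cor:main}).

{\bf An exact characterization: Only mixtures of ridge are dimension-free.}
The worst-case cumulative bias of any filter equals the square of its atomic norm with respect to ridge filters (Theorem~\ref{thm:identity}).

{\bf Matching exponents: From truncation to ridge.}
For regular filters and $\gamma\le1/3$, we find the exponent of the online error for both fixed and adaptive sequences (Theorem~\ref{thm:error}), and that of the regret for adaptive contexts (Theorem~\ref{thm:regret}).

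{\bf Notation:} Unmarked norms of functions and vectors are $L^2$ and Euclidean norms. We write $\one$ for the constant function and $\mathbb I_y(s)=\mathbb I\{y\le s\}$. Constants $C$ may change from line to line and depend on the fixed parameters and the filter, but not on $T$.

\section{Model Setup and Spectral Filters}\label{sec:model}

\subsection{Model Setup}

There are $K$ actions. Let $\Omega\subset\R^d$ be compact with Lebesgue measure $\nu(\Omega)=1$, and let $m$ be a probability measure on a bounded set $S\subset\R$. For each context $x$, action $a$ and $w\in\Omega$, the learner knows a CDF $\phi(x,a,w,\cdot)$ on $S$. Define $\Phi^{x,a}:L^2(\Omega,\nu)\to L^2(S,m)$ and $\cL^{x,a}$ by
\[
(\Phi^{x,a}\theta)(s)=\int_\Omega\theta(w)\phi(x,a,w,s)\,d\nu(w),\qquad \cL^{x,a}=(\Phi^{x,a})^*\Phi^{x,a}.
\]
Note that $\tr\cL^{x,a}\le1$. The assumptions below are those of \cite{HABS}.

\begin{assumption}\label{a1}
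The outcome under $(x,a)$ has CDF $\Phi^{x,a}\theta^*$, for an unknown $\theta^*$ in $\cC=\{\theta\ge0:\int\theta\,d\nu=1,\ \|\theta\|\le M\}$.
\end{assumption}

\begin{assumption}\label{a2}
The basis is $L_0$-Lipschitz in $w$, and the integral kernel of every $\cL^{x,a}$ is at least $\eta>0$. The known utility $\cT:L^2(S,m)\to\R$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[$\gamma$-dominating eigendecay]\label{a3}
The set of operators $\cL^{x,a}$ is convex. The $k$th eigenvalue of each is less than $\tau_k$, where $\tau_k=O(1/k)$ and $\sum_k\tau_k^\gamma\le s_0$.
\end{assumption}

Throughout we fix any $d\ge1$, $L_0>0$, $M>1$, $s_0\ge2$ and $0<\eta\le1/20$. Worst cases are over all instances with these parameters.

In round $t$ the learner sees $x_t$, chooses $a_t$ and observes an outcome $y_t$. An \emph{adaptive} adversary may choose $x_t$ using the past. Write $\Phi_t=\Phi^{x_t,a_t}$, $\cL_t=\Phi_t^*\Phi_t$ and $\cU_n=\sum_{t\le n}\cL_t$. If $\hat\theta_n$ is the estimate after $n$ rounds, the online error and the regret are
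\[
\Err(T)=\sum_{t\le T}\|\Phi_t(\hat\theta_{t-1}-\theta^*)\|^2,\qquad
\Reg(T)=\sum_{t\le T}\Big(\max_a\cT(\Phi^{x_t,a}\theta^*)-\cT(\Phi_t\theta^*)\Big).
\]

\subsection{Spectral Filters}

\begin{definition}
A \emph{filter} is a right-continuous function $r:[0,\infty)\to\R$ such that, with $g(z)=(1-r(z))/z$ and $g(0)=0$,
\begin{equation}\label{eq:filter}
|r(z)|+|g(z)|\le C/(1+|z|).
\end{equation}
Given $b\in[0,1)$ and $\lambda_n=\max(n,1)^b$, its oracle returns
\begin{equation}\label{eq:oracle}
\hat\theta_n=\lambda_n^{-1}g(\cU_n/\lambda_n)\sum_{t\le n}\Phi_t^*\mathbb I_{y_t}.
\end{equation}
The \emph{projected} oracle instead returns any minimizer of $\ip{\theta-\hat\theta_n}{\cU_n(\theta-\hat\theta_n)}$ over $\theta\in\cC$.
\end{definition}

The oracle of \cite{HABS} is the projected oracle with $r(z)=\mathbb I\{z<1\}$ and $b=\gamma/(\gamma+2)$. Its cutoff parameter $\varepsilon$ is our $\lambda_n/n$. We write
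\[
\lambda=T^b,\qquad N=(T/\lambda)^\gamma
\]
for the final regularization level and the corresponding effective dimension. For $0<\Re z<1$, let $\cM f(z)=\int_0^\infty f(u)u^{z-1}du$ be the Mellin transform.

\begin{definition}\label{def:angle}
The \emph{angle} $\alpha$ of $r$ is the supremum of the $\beta\in(0,\pi)$ such that $r$ extends holomorphically to $\{|\arg z|<\beta\}$ and satisfies \eqref{eq:filter} there with some constant. If there is no such $\beta$, then $\alpha=0$. The filter is \emph{regular} if, for each $f\in\{r,g\}$, there are $\omega_j\to\infty$ with $\omega_{j+1}/\omega_j\to1$ and
\[
|\cM f(\tfrac12+\ii\omega_j)|\ge e^{-(\alpha+o(1))\omega_j}.
\]
\end{definition}

Regularity says that the Mellin transforms decay no faster than the angle forces them to.

\begin{proposition}\label{prop:examples}
The following filters are regular:
\begin{itemize}
\item ridge, $r(z)=1/(1+z)$, with $\alpha=\pi$;
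\item gradient flow, $r(z)=e^{-z}$, with $\alpha=\pi/2$;
\item $r(z)=1/(1+z^k)$ for real $k\ge1$, with $\alpha=\pi/k$;
\item every filter equal to $1$ near zero, with $\alpha=0$.
\end{itemize}
\end{proposition}

The last class contains truncation and every smoothed version of it that still discards the smallest eigenvalues.

\section{Online Functional Regression and Lower Bounds}\label{sec:reg}

\subsection{Dimension-Free Filters}

We first remove the noise and make the rounds infinitesimal. A \emph{state} is a pair $(V,\theta)$ of a positive semidefinite matrix and a vector. A \emph{path} keeps $\theta$ fixed and makes finitely many updates $V_j=V_{j-1}+v_jv_j^\top$. Its \emph{cost} is the cumulative squared bias
\[
\sum_j\int_0^1\ip{v_j}{r(V_{j-1}+tv_jv_j^\top)\theta}^2\,dt.
\]
Let $\Lambda(r)$ be the supremum of the cost over all dimensions and all paths with $V_0=0$ and $\|\theta\|=1$.

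\begin{theorem}\label{thm:identity}
For every filter,
\[
\Lambda(r)=\inf\Big\{\|\chi\|_{\rm TV}^2:\ r(z)=\int\frac{\sqrt\mu}{z+\mu}\,d\chi(\mu)\ \text{ for all }z>0\Big\},
\]
where $\chi$ ranges over finite signed measures on $(0,\infty)$ and $\inf\emptyset=\infty$.
\end{theorem}

Thus the classical potential argument for ridge, combined with the triangle inequality, gives the best dimension-free bound for every filter. In particular $\Lambda(r)=\infty$ for truncation and for gradient flow.

\subsection{Exact Error Exponents}

To quantify this failure we need costly paths of small dimension. The \emph{spectral measure} of $(V,\theta)$ gives each eigenvalue of $V$ the squared norm of the projection of $\theta$ onto its eigenspace.

\begin{lemma}[A cycle of two updates]\label{lem:cycle}
Let $0<z_1<\dots<z_{2k+1}<1$, and put
\[
c_j=\sqrt{\frac{z_j}{1-z_j}},\qquad m_j=\prod_{i\ne j}\frac{c_i+c_j}{|c_i-c_j|}.
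\]
There is a path of two updates in $\R^{k+1}$ along which the spectral measure changes as follows:
\[
\delta_0+\sum_{j\ \rm even}m_j\delta_{z_j}\ \longrightarrow\ \sum_{j\ \rm odd}m_j\delta_{z_j}\ \longrightarrow\ \sum_{j\ \rm even}m_j\delta_{z_j}+\delta_1.
\]
\end{lemma}

The net effect is to move one unit of mass from $0$ to $1$, so one new coordinate suffices to run the cycle again. For geometric nodes the masses $m_j$ can be exponentially large. They are products of the type used by Newman \cite{Newman} to approximate $|x|$. Ridge pays only for the unit that moves, whereas truncation pays for the large masses in every cycle. The cycle yields the sharp exponent at every intermediate angle as well.

\begin{theorem}\label{thm:error}
Let $0<\gamma\le1/3$, and let $r$ be a regular filter with angle $\alpha$. The worst-case value of $\E\Err(T)$ for the oracle \eqref{eq:oracle} is
\[
\begin{cases}
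T^{o(1)}\big(\lambda N^{1-\alpha/\pi}+N\big)&\text{if the pairs $(x_t,a_t)$ are fixed in advance},\\[2pt]
T^{o(1)}(\lambda+N)N^{1-\alpha/\pi}&\text{if they are chosen adaptively.}
\end{cases}
\]
The upper bounds hold for all filters and all $\gamma\le1/2$. Every projected oracle has $\E\Err(T)\le T^{o(1)}(\lambda+N)N$.
\end{theorem}

For comparison, every filter has expected in-sample error $O(\lambda+N)$, the sum of a bias and a variance. A fixed sequence can multiply the bias by $N^{1-\alpha/\pi}$. An adaptive one can also multiply the variance, by running the cycle on the noise it has already seen.

\section{Algorithm and Regret}\label{sec:alg}

Algorithm~\ref{alg} is the reduction of \cite{FR} with a spectral oracle. Our lower bounds do not depend on its exploration rule. With two actions, call a policy \emph{plug-in} if in every round it gives probability at least $1/2$ to an action with the largest estimated utility. This includes the greedy policy and Algorithm~\ref{alg} with any schedule of exploration parameters.

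\begin{algorithm}[ht]
\caption{Inverse Gap Weighting with a Spectral Oracle}\label{alg}
\begin{algorithmic}
\Require filter $r$, exponent $b$, exploration parameter $\varsigma>0$.
\For{$t=1,\dots,T$}
\State Obtain $\hat\theta_{t-1}$ from the oracle and observe $x_t$.
\State Set $\hat v(a)=\cT(\Phi^{x_t,a}\hat\theta_{t-1})$, and let $\hat a$ maximize $\hat v$.
\State Play each $a\ne\hat a$ with probability $1/(K+\varsigma(\hat v(\hat a)-\hat v(a)))$, and $\hat a$ otherwise. Observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let $0<\gamma\le1/3$, and let $r$ be a regular filter with angle $\alpha$.
\begin{enumerate}
\item[(i)] With the oracle \eqref{eq:oracle} and a suitable $\varsigma$, Algorithm~\ref{alg} satisfies, against every adaptive adversary,
\[
\E\Reg(T)\le L\sqrt K\,T^{o(1)}\sqrt{T(\lambda+N)N^{1-\alpha/\pi}}.
\]
\item[(ii)] There are an instance with two actions and the mean utility, and an adaptive adversary, for which every plug-in policy using \eqref{eq:oracle} has
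\[
\E\Reg(T)\ge T^{-o(1)}\sqrt{T(\lambda+N)N^{1-\alpha/\pi}}.
\]
\item[(iii)] There are such an instance and a context sequence fixed in advance for which every plug-in policy, using either \eqref{eq:oracle} or the projected oracle, has
\[
\E\Reg(T)\ge T^{-o(1)}\sqrt{T\lambda N^{1-\alpha/\pi}}.
\]
\end{enumerate}
\end{theorem}

Optimizing over $b$ gives the following exact exponents of $T$ for the oracle \eqref{eq:oracle}. In the last two columns the best choice is $b=\gamma/(1+\gamma)$.

\begin{center}\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
Filter&Error, fixed sequence&Error, adaptive&Regret, adaptive\\\hline
Angle $\alpha$&$\frac{\gamma}{1+\gamma\alpha/\pi}$&$\frac{\gamma(2-\alpha/\pi)}{1+\gamma}$&$\frac12+\frac{\gamma(2-\alpha/\pi)}{2(1+\gamma)}$\\
Truncation&$\gamma$&$\frac{2\gamma}{1+\gamma}$&$\frac{1+3\gamma}{2+2\gamma}$\\
Gradient flow&$\frac{2\gamma}{2+\gamma}$&$\frac{3\gamma}{2+2\gamma}$&$\frac{2+5\gamma}{4+4\gamma}$\\
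Ridge&$\frac{\gamma}{1+\gamma}$&$\frac{\gamma}{1+\gamma}$&$\frac{1+2\gamma}{2+2\gamma}$
\end{tabular}
\end{center}

Since $\lambda N=T^{\gamma+b(1-\gamma)}$, part (iii) and Proposition~\ref{prop:examples} give the counterexample announced above.

\begin{corollary}\label{cor:main}
Let $0<\gamma\le1/3$. For some instance and some context sequence fixed in advance, every plug-in policy using the oracle of \cite{HABS} has expected regret at least $T^{\frac{2\gamma+1}{\gamma+2}-o(1)}$. For any other $b\in[0,1)$ and any filter equal to $1$ near zero, projected or not, the same holds with $T^{\frac{1+\gamma}2-o(1)}$.
\end{corollary}

The last exponent exceeds the i.i.d.\ exponent of \cite{HABS} by $\frac{\gamma^2}{2(\gamma+2)}$. At $\gamma=1/3$, their i.i.d.\ exponent is $9/14$. Under adversarial contexts their oracle has exponent at least $5/7$, or at least $2/3$ after retuning, while ridge achieves $5/8$.

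\section{Conclusion and Discussion}

An in-sample guarantee for every design does not make truncation a good online oracle. It can be repaired by averaging over cutoffs, since $\int_0^\infty\mathbb I\{z<\mu\}(1+\mu)^{-2}d\mu=1/(1+z)$ is the ridge filter. Averaging over a fixed compact range of positive cutoffs does not suffice, by Corollary~\ref{cor:main}. Our lower bounds concern this family of oracles and are not minimax bounds over all learners. Two questions remain open.

\paragraph{Slower eigendecay:} We use $\gamma\le1/3$ to realize a convex set of operators by Lipschitz CDFs, and to keep the noise small. The instances for $\gamma=1/3$ remain admissible for larger $\gamma$, but we do not know the exact exponents there.

\paragraph{The effect of projection:} For projected truncation, Theorem~\ref{thm:regret}(iii) matches the upper bound implied by Theorem~\ref{thm:error} when $\lambda\ge N$. When $\lambda<N$, the projection may remove some of the noise that an adaptive adversary exploits, and a gap remains.

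\appendix

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AW} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
\bibitem{BPR} F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 2007.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 2018.
\bibitem{DFKU} P. Dhillon, D. P. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{JMLR}, 2013.
\bibitem{FHQR} D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
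\bibitem{FR} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{Freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{Fritz} T. Fritz. Resource convertibility and ordered commutative monoids. \emph{Math. Struct. Comput. Sci.}, 2017.
\bibitem{Golub} G. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Review}, 1973.
\bibitem{HABS} H. Hu, R. Ai, S. Bates and D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359.
\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
\bibitem{Newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 1964.
\bibitem{Vovk} V. Vovk. Competitive on-line statistics. \emph{Int. Stat. Review}, 2001.
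\bibitem{Wu} J. Wu et al. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. Preprint, 2025.
\bibitem{ZMA} Q. Zhang, A. Makur and K. Azizzadenesheli. Functional linear regression of cumulative distribution functions. arXiv:2205.14545.
\bibitem{ZK} F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. \emph{Theoret. Comput. Sci.}, 2013.
\end{thebibliography}

\section{Useful Math Theorems}

\begin{theorem}[Loewner; see {\cite[Chapter V]{Bhatia}}]\label{thm:loewner}
Let $f:(0,\infty)\to[0,\Lambda]$ satisfy $f(V)\succeq f(V')$ for all real symmetric matrices $0\prec V\preceq V'$ of every order. Then $f(z)=f(\infty)+\int\frac{\mu}{z+\mu}d\chi_0(\mu)$, where $\chi_0$ is a positive measure on $(0,\infty)$ of mass at most $\Lambda$.
\end{theorem}

\begin{lemma}[{\cite[Lemma 3]{FR}}, after rescaling]\label{lem:igw}
Let $p$ be the distribution that Algorithm~\ref{alg} builds from $\hat v\in\R^K$. For every $v\in\R^K$,
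\[
\sum_ap(a)\big(\max v-v(a)\big)\le\frac{2K}\varsigma+\frac\varsigma4\sum_ap(a)\big(\hat v(a)-v(a)\big)^2.
\]
\end{lemma}

\begin{lemma}[\cite{Freedman}]\label{lem:freedman}
A sum of martingale differences bounded by $c$, with total conditional variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sigma^2+2ct/3))$.
\end{lemma}

Call $v\in\R^D$ \emph{flat} if $\|v\|_\infty\le C\sqrt{\log T/D}\,\|v\|$.

\begin{lemma}\label{lem:flat}
Let $2\le D\le T$, and let $\theta,e\in\R^D$ be nonzero with $e$ flat. Given $O(T)$ vectors, some orthogonal matrix maps $\theta$ to a positive multiple of $e$ and makes all the given vectors flat, with a larger constant.
\end{lemma}
\begin{proof}
Choose the isometry $\theta^\perp\to e^\perp$ uniformly at random. A fixed coordinate of the image of a unit vector in $\theta^\perp$ exceeds $t$ in absolute value with probability at most $2e^{-(D-1)t^2/2}$. Take a union bound and add the components along $\theta$.
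\end{proof}

\section{Proofs in Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For $1/(1+z^k)$ the angle is set by the poles, and $\cM r(z)=(\pi/k)/\sin(\pi z/k)$. For $e^{-z}$ it is set by the growth in the left half-plane, and $\cM r=\Gamma$. In both cases $\cM g(z)=-\cM r(z-1)$, where $\cM r$ is continued meromorphically. These formulas and Stirling's formula give regularity.

Suppose $r=1$ on $[0,z_0]$. Then $\alpha=0$ by the identity theorem. The functions $z_0^{-z}\cM g(z)$ and
\[
\frac{z\,z_0^{-z}}{z-1}\cM r(z)=\frac1{z-1}\Big(1+z\int_{z_0}^\infty r(u)(u/z_0)^z\frac{du}u\Big)
\]
are bounded and holomorphic on $\Re z\le1/2$, and neither vanishes identically. The logarithm of the modulus of such a function is integrable against $d\omega/(1+\omega^2)$ on the boundary line. Hence, for $f\in\{r,g\}$ and every fixed $\epsilon>0$, the infimum of $\big|\log|\cM f(\frac12+\ii\omega)|\big|/\omega$ over $[\omega_0,(1+\epsilon)\omega_0]$ tends to zero as $\omega_0\to\infty$. Let $\epsilon$ decrease slowly.
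\end{proof}

\section{Proofs in Section~\ref{sec:reg}}

\subsection{Proof of Theorem~\ref{thm:identity}}

Let $k_\mu(z)=\sqrt\mu/(z+\mu)$ and $V_t=V+tvv^\top$. Then
\begin{equation}\label{eq:ridge}
\ip v{k_\mu(V_t)\theta}^2=-\frac d{dt}\,\mu\ip\theta{(V_t+\mu)^{-1}\theta}.
\end{equation}
So the cost of any path for $k_\mu$ is at most $\|\theta\|^2$. Minkowski's inequality gives $\Lambda(r)\le\|\chi\|_{\rm TV}^2$. The value $r(0)$ plays no role, because $v\perp\ker V_t$ for $t>0$.

For the converse, suppose $\Lambda=\Lambda(r)<\infty$. We construct a potential by repetition and separation, a pattern familiar from resource theories \cite{Fritz}. Consider a path from an arbitrary state, with cost $c$, initial spectral measure $\mathsf m$ and final spectral measure $\mathsf m-\xi$. The set $\mathcal K$ of all such pairs $(\xi,c)$ is a convex cone, since we can scale $\theta$ and take direct sums. Writing $|\cdot|$ for total mass, we claim that
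\begin{equation}\label{eq:repeat}
c\le\Lambda|\xi_+|\qquad\text{for all }(\xi,c)\in\mathcal K.
\end{equation}

First, the path can be run inside any state whose spectral measure is at least $\mathsf m$. Indeed, add coordinates on which the vector vanishes, and raise their eigenvalues so as to enlarge the relevant eigenspaces. In each enlarged eigenspace, choose a subspace of the required dimension on which the vector has the required mass. The sum of these subspaces is invariant and carries an isometric copy of the initial state. Running the path there costs $c$ and subtracts $\xi$ from the spectral measure.

Now start from the zero matrix and use diagonal updates to reach the spectral measure $\mathsf m+J\xi_+$. Since $\mathsf m+J\xi_+-j\xi\ge\mathsf m$ for $j\le J$, the path can be run $J$ times. Thus $Jc\le\Lambda(|\mathsf m|+J|\xi_+|)$, and letting $J\to\infty$ proves \eqref{eq:repeat}.

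On finitely supported signed measures on $[0,\infty)$, define
\[
\mathsf p(\xi')=\inf_{(\xi,c)\in\mathcal K}\big\{\Lambda|(\xi'+\xi)_+|-c\big\}.
\]
This functional is sublinear, and \eqref{eq:repeat} gives $\mathsf p(\xi')\ge-\Lambda|\xi'_-|$. By the Hahn--Banach theorem there is a function $f$ with $\int f\,d\xi'\le\mathsf p(\xi')$ for all $\xi'$. Taking $\xi'=\pm\delta_z$ gives $0\le f\le\Lambda$. Taking $\xi'=-\xi$ shows that every path from $V$ to $V'$ satisfies
\[
\ip\theta{(f(V)-f(V'))\theta}\ge c\ge0.
\]
Any $V\preceq V'$ are joined by a path, so Theorem~\ref{thm:loewner} applies to $f$.

Take $V=\operatorname{diag}(z_i)$ with distinct $z_i>0$ and the single update $v=\sqrt t\,(1,\dots,1)$. Divide the last display by $t$ and let $t\downarrow0$. The eigenvalues approach the $z_i$ from the right, so right-continuity and \eqref{eq:ridge} give
\[
\Big(\sum_i\theta_ir(z_i)\Big)^2\le\int\Big(\sum_i\theta_ik_\mu(z_i)\Big)^2d\chi_0(\mu).
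\]
By the Riesz representation theorem, $r(z)=\int k_\mu(z)h(\mu)\,d\chi_0(\mu)$ for some $h$ of norm at most one in $L^2(\chi_0)$. By Cauchy--Schwarz, $\chi=h\chi_0$ has $\|\chi\|_{\rm TV}^2\le\Lambda$. \qed

\subsection{The Cycle and Its Cost}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
We use the standard description of a rank-one update by its secular equation \cite{Golub}. Let $P,Q$ be monic polynomials with roots $p_0<q_0<\dots<p_k<q_k$ respectively, and let $R$ be a real polynomial of degree at most $k$. Set
\begin{equation}\label{eq:move}
V=\operatorname{diag}(p_i),\qquad v_i^2=-Q(p_i)/P'(p_i)>0,\qquad v_i\theta_i=R(p_i)/P'(p_i).
\end{equation}
Partial fractions give $\ip v{(z-V)^{-1}v}=1-Q/P$ and $\ip v{(z-V)^{-1}\theta}=R/P$. So $V'=V+vv^\top$ has characteristic polynomial $Q$, and the Sherman--Morrison formula gives
\[
\ip\theta{(z-V')^{-1}\theta}-\ip\theta{(z-V)^{-1}\theta}=R^2/(PQ).
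\]
The spectral masses before and after the update are therefore the absolute values of the residues of $R^2/(PQ)$.

Write $z_j=\sin^2\varphi_j$ with $0<\varphi_j<\pi/2$, and $\Pi(z)=\prod_j(z-z_j)$. With $X^2=z$ and $Y^2=1-z$, expand
\[
E(X,Y)=\prod_{j=1}^{2k+1}(X\cos\varphi_j+Y\sin\varphi_j)=YR_1(z)+XR_2(z).
\]
Both $R_1$ and $R_2$ have degree at most $k$. From $E(X,Y)E(X,-Y)=\Pi$ we get $zR_2^2+(z-1)R_1^2=\Pi$, that is,
\begin{equation}\label{eq:pell}
\frac{R_1^2}{z\Pi}+\frac{R_2^2}{(z-1)\Pi}=\frac1{z-1}-\frac1z.
\end{equation}
Use $R_1$ for the update from $\{0,z_2,\dots,z_{2k}\}$ to $\{z_1,z_3,\dots,z_{2k+1}\}$, and $R_2$ for the update from the latter set to $\{z_2,\dots,z_{2k},1\}$. By \eqref{eq:pell}, the masses at $0$ and $1$ equal one, and the two updates assign the same mass to each $z_j$. They can thus be joined after an orthogonal change of basis.

Finally, $E(\sin\varphi_j,-\cos\varphi_j)=0$, so $2\sin\varphi_j\,R_2(z_j)=\prod_i\sin(\varphi_i+\varphi_j)>0$. Also $z_j-z_i=\sin(\varphi_j-\varphi_i)\sin(\varphi_j+\varphi_i)$. The mass at $z_j$ is therefore
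\[
\frac{R_2(z_j)^2}{(1-z_j)|\Pi'(z_j)|}=\prod_{i\ne j}\frac{\sin(\varphi_i+\varphi_j)}{|\sin(\varphi_i-\varphi_j)|}=m_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
Let $r$ be regular, let $f\in\{r,g\}$, and let $\omega\to\infty$ along the sequence for $f$ in Definition~\ref{def:angle}. Put $k=\lceil\omega\log\omega\rceil$ and $t_0=\omega^{-17}$. Fix $\epsilon>0$ and let $1\le J\le e^{(2\pi-\epsilon)\omega}$. There are a positive $\Delta=o(\omega)$ and a path in $\R^{k+J}$ from a state $(0,\theta)$, with $1\le\|\theta\|^2\le2$, that has the following properties. It consists of $k+2J$ updates of norm at most one, of which $J$ are marked. Every marked update $V\to V+vv^\top$ satisfies, uniformly in $t,t'\in[0,t_0]$,
\begin{equation}\label{eq:probe}
\int_{-\Delta}^{\Delta}\big|\ip v{f\big(e^y(V+tvv^\top+t'I)\big)\theta}\big|\,dy\ge e^{-\alpha\omega-o(\omega)}.
\end{equation}
\end{lemma}

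\begin{proof}
\emph{The path.} Take $z_j=\omega^{-1}\exp(-(2k+1-j)\pi/(2\omega))$. For large $\omega$, the nodes are at least $\omega^{-5}$ and their gaps are at least $\omega^{-6}$. With $h=\pi/(8(\omega-1))$ we have $\frac12|\log(c_i/c_j)|\le|i-j|h$. Since $\int_0^\infty\log\coth u\,du=\pi^2/8$,
\[
\log m_{k+1}\ge2\sum_{l=1}^k\log\coth(lh)\ge\frac2h\int_h^{kh}\log\coth u\,du=(2\pi-o(1))\omega.
\]
Let $\Sigma\ge m_{k+1}$ be the total mass in Lemma~\ref{lem:cycle}. Give $\theta$ the $k$ coordinates $\sqrt{m_{2i}/\Sigma}$ and $J$ further coordinates $\Sigma^{-1/2}$. Then $\|\theta\|^2=1+(J-1)/\Sigma\le2$.

First raise the $k$ coordinates to the eigenvalues $z_{2i}$. Then repeat the following $J$ times: adjoin an unused coordinate, run the cycle, and set aside the new eigenvector with eigenvalue $1$. Mark the second update of each cycle. All matrices lie between $0$ and $I$, so all updates have norm at most one.

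\emph{Oscillation at frequency $\omega$.} Restrict a marked update to the invariant subspace of its cycle. There it has the form \eqref{eq:move}, with $\|\theta\|=1$ and $p_i=p_0e^{\pi i/\omega}$ for $i=0,\dots,k$. We have
\[
v_i^2=(q_i-p_i)\prod_{l\ne i}\frac{q_l-p_i}{p_l-p_i}.
\]
The factors with $l>i$ exceed one. Since $q_l<p_{l+1}$, those with $l<i$ have product at least $(p_i-q_{i-1})/(p_i-p_0)$. Hence $|v_i|\ge\omega^{-6}$. The numbers $v_i\theta_i$ alternate in sign, because $R_2(p_i)>0$, and $p_i^{-\ii\omega}=(-1)^ip_0^{-\ii\omega}$. It follows that
\[
|\ip v{V^{-1/2-\ii\omega}\theta}|=\sum_i|v_i\theta_i|p_i^{-1/2}\ge\omega^{-6}.
\]
The function $z^{-1/2-\ii\omega}$ is $\omega^9$-Lipschitz on $[\omega^{-5},2]$. A Lipschitz function has the same Lipschitz constant on symmetric matrices in Frobenius norm, and adding $t'I$ only shifts the eigenvalues. So $V'=V+tvv^\top+t'I$ satisfies $|\ip v{V'^{-1/2-\ii\omega}\theta}|\ge\omega^{-6}-2\omega^{-8}\ge\omega^{-7}$.

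\emph{Passing to $f$.} Put $H(y)=e^{y/2}\ip v{f(e^yV')\theta}$. Then $\|H\|_1\le C\omega^5$, and
\[
\hat H(\xi):=\int H(y)e^{\ii\xi y}dy=\cM f(\tfrac12+\ii\xi)\,\ip v{V'^{-1/2-\ii\xi}\theta}.
\]
Let $G(y)=(2\pi)^{-1/2}e^{-y^2/2-\ii\omega y}$, so that $\hat G(\xi)=e^{-(\xi-\omega)^2/2}$. By regularity,
\[
\|H*G\|_1\ge|\hat H(\omega)|\ge e^{-\alpha\omega-o(\omega)}.
\]
Let $0<\beta<\alpha$, or $\beta=0$. Rotating the ray of integration in $\cM f$ by $\pm\beta$ gives $|\hat H(\xi)|\le C_\beta\omega^4e^{-\beta|\Re\xi|}$ for $|\Im\xi|\le1/4$. Fourier inversion along the lines $\Im\xi=\pm1/4$, with $\beta$ arbitrarily close to $\alpha$, then gives
\[
|H*G(y)|\le e^{-\alpha\omega+o(\omega)-|y|/4}.
\]
So for some $\Delta_0=o(\omega)$, at least half of $\|H*G\|_1$ comes from $|y|\le\Delta_0$. Set $\Delta=\Delta_0+\omega^{2/3}$. The values of $H$ outside $[-\Delta,\Delta]$ contribute at most $C\omega^5e^{-\omega^{4/3}/2}$ to this half. Hence $\int_{-\Delta}^\Delta|H|\ge e^{-\alpha\omega-o(\omega)}$. As $e^{y/2}=e^{o(\omega)}$ on this interval, \eqref{eq:probe} follows.
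\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:error}}

Let $\zeta_t=\mathbb I_{y_t}-\Phi_t\theta^*$, which is conditionally centered and has norm at most one. With $W_n=\sum_{t\le n}\Phi_t^*\zeta_t$,
\begin{equation}\label{eq:decomp}
\hat\theta_n-\theta^*=-r(\cU_n/\lambda_n)\theta^*+\lambda_n^{-1}g(\cU_n/\lambda_n)W_n.
\end{equation}
It suffices to bound the error over the rounds $T/2<t\le T$, where $\lambda/4\le\lambda_{t-1}\le\lambda$. Summing over dyadic horizons then costs a factor $\log T$.

For $\mu>0$, put $R_t=(\cU_t+\mu)^{-1}$ and $N_\mu=(T/\mu)^\gamma$. By convexity, the $k$th eigenvalue of $\cU_T$ is at most $T\tau_k$. Concavity of $\log\det$ and the inequality $\log(1+u)\le u^\gamma/\gamma$ give
\begin{equation}\label{eq:logdet}
\sum_t\tr(\cL_tR_t)\le\log\det(I+\cU_T/\mu)\le CN_\mu,\qquad R_{t-1}\preceq(1+1/\mu)R_t.
\end{equation}

\emph{Two estimates.} We treat both terms of \eqref{eq:decomp} together. Let either $Z_t=\theta^*$ and $\Gamma_\mu=1/\mu$, or $Z_t=W_t$ and $\Gamma_\mu=N_\mu$. For any functions with $|f_t(z)|\le1/(z+\mu)$ on $[0,\infty)$, we claim that
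\begin{align}
\E\sum_t\|\Phi_tR_{t-1}Z_{t-1}\|^2&\le C(1+1/\mu)\Gamma_\mu,\label{eq:good}\\
\E\sum_t\|\Phi_tf_t(\cU_{t-1})Z_{t-1}\|^2&\le C(1+1/\mu)\Gamma_\mu N_\mu.\label{eq:crude}
\end{align}
Set $X_t=\ip{Z_t}{R_tZ_t}$ and $d_t=\ip{Z_{t-1}}{(R_{t-1}-R_t)Z_{t-1}}$. The Woodbury identity gives
\[
d_t\ge(1+1/\mu)^{-1}\|\Phi_tR_{t-1}Z_{t-1}\|^2,\qquad d_t\ge\|\Phi_tR_tZ_{t-1}\|^2.
\]
In the first case $X_t=X_{t-1}-d_t$. In the second,
\[
X_t\le X_{t-1}-d_t+2\ip{\Phi_tR_tW_{t-1}}{\zeta_t}+\tr(\cL_tR_t).
\]
In both cases $\E\sum_td_t\le C\Gamma_\mu$, which proves \eqref{eq:good}.

Moreover $\E\max_tX_t\le C\Gamma_\mu$. This is immediate in the first case. In the second, Doob's inequality for the martingale term gives $C(N_\mu+\sqrt{N_\mu})$, which suffices when $\mu\le T$. When $\mu>T$, use $\E\max_t\|W_t\|^2/\mu\le4T/\mu\le4N_\mu$. Each summand in \eqref{eq:crude} is at most $\tr(\cL_tR_{t-1})X_{t-1}$, so \eqref{eq:logdet} proves \eqref{eq:crude}.

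Taking $\mu=\lambda$ in \eqref{eq:crude} bounds the bias by $C\lambda N$ and the noise by $CN^2$. These are the required adaptive bounds when $\alpha=0$.

\emph{Interpolation.} Let $0<\epsilon<\beta<\alpha$. The map $G(z)=(\Phi_t(\cU_{t-1}-z)^{-1}Z_{t-1})_{t\le T}$ is holomorphic off $[0,\infty)$, with values in the Hilbert space whose squared norm is $\E\sum_t\|\cdot\|^2$. On the sector $\epsilon\le\arg z\le\pi$ consider
\[
\log\|G(z)\|^2-\log|1-1/z|-\log\Gamma_{|z|}-\frac{\pi-\arg z}{\pi-\epsilon}\log N_{|z|}.
\]
The subtracted terms are harmonic, because $\arg z\cdot\log|z|=\frac12\Im(\log z)^2$. So this function is subharmonic. It is at most a constant on the negative axis, by \eqref{eq:good}. Throughout the sector, $|u-z|\ge\sin(\epsilon/2)(u+|z|)$ for $u\ge0$. By \eqref{eq:crude}, the function is therefore at most a constant on the other ray, and at most $C+|\log N_{|z|}|$ inside. The Phragm\'en--Lindel\"of principle, applied in the variable $\log z$, bounds it by a constant. By conjugate symmetry,
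\begin{equation}\label{eq:interp}
\|G(\mu e^{\pm\ii\beta})\|^2\le C(1+1/\mu)\Gamma_\mu N_\mu^{\kappa},\qquad\kappa=\frac{\pi-\beta}{\pi-\epsilon}<1.
\end{equation}

For the bias, subtract $1/(1+z)$ from $r(z/\lambda_{t-1})$. The subtracted term contributes $O(1)$ by \eqref{eq:good}. The difference is bounded by $C\min(|z|,1,\lambda/|z|)$ on $|\arg z|\le\beta$. By Cauchy's formula on the two rays, Minkowski's inequality and \eqref{eq:interp}, the square root of its contribution is at most
\[
C\int_0^\infty\min(\mu,1,\lambda/\mu)\frac{\sqrt{1+\mu}}\mu N_\mu^{\kappa/2}\,d\mu\le C\sqrt{\lambda N^\kappa}.
\]
For the noise, $W_n$ lies in the range of $\cU_n^{1/2}$, so Cauchy's formula applies to $g$ directly. It gives
\[
C\int_0^\infty\frac{\sqrt{1+1/\mu}}{\lambda+\mu}N_\mu^{(1+\kappa)/2}\,d\mu\le C\sqrt{N^{1+\kappa}},
\]
where convergence at zero uses $\gamma(1+\kappa)<1$. Letting $\beta\uparrow\alpha$ and $\epsilon\downarrow0$ proves the adaptive bound.

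\emph{Fixed sequences.} Now the $\zeta_j$ are independent and the operators are deterministic. With $n=t-1$, the noise in round $t$ has second moment at most
\[
\lambda_n^{-2}\tr\big(\cL_t\,g(\cU_n/\lambda_n)^2\,\cU_n\big)\le C\tr\big(\cL_t(\cU_n+\lambda)^{-1}\big).
\]
By \eqref{eq:logdet}, these terms sum to at most $CN$.

\emph{Projection.} Take $\mu=\lambda$ and $Z_t=W_t$. By \eqref{eq:decomp}, $\ip{\hat\theta_n-\theta^*}{\cU_n(\hat\theta_n-\theta^*)}\le C(\lambda+X_n)$, which has expectation $O(\lambda+N)$. Projection onto the convex set $\cC$ does not increase this quantity, and it ensures that the $L^2$ distance to $\theta^*$ is at most $2M$. The projected error in round $t$ is thus at most $C\tr(\cL_tR_{t-1})(\lambda+X_{t-1})$. The expected sum is at most $CN(\lambda+N)$. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:error}}\label{sec:hard}

The instances built here also serve for Theorem~\ref{thm:regret}. We take $f=r$ for the fixed sequence and $f=g$ for the adaptive one, and assume that $T$ is large.

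\paragraph{Step 1: Parameters.}
Fix $\epsilon\in(0,1/2)$. Apply Lemma~\ref{lem:path} with $\omega=(1+o(1))\log N/(2\pi)$ and $J=\lfloor N^{1-\epsilon}\rfloor$. Put
\[
D=k+J,\qquad\ell=\Big\lfloor\frac T{2(k+2J)}\Big\rfloor,\qquad\rho=\sqrt{\lambda e^\Delta/\ell}\,\log T.
\]
Since $N$ is a positive power of $T$, we have $\rho^2=T^{o(1)}\lambda J/T=N^{1-\epsilon-1/\gamma+o(1)}$. As $\gamma\le1/3$,
\begin{equation}\label{eq:small}
\rho\le N^{-1-\epsilon/2+o(1)},\qquad\rho D\le N^{-\epsilon},\qquad\rho^{2\gamma}D^{1-\gamma}=N^{-\epsilon+o(1)}.
\end{equation}
Every flat vector with $\|u\|^2=O(\lambda e^\Delta/\ell)$ satisfies $\|u\|_\infty\le\rho/\sqrt D$.

\paragraph{Step 2: The basis.}
Let $\Omega=[0,1]^d$, let $S=[0,1]$ with Lebesgue measure, and let $\cT(F)=1-\int F$ be the mean. The actions are $+$ and $-$. Let $h(s)=\cos2\pi s-\cos4\pi s$ on $[0,1]$, and $h=0$ elsewhere. The functions $h_i(s)=\sqrt D\,h(Ds-i+1)$, $i\le D$, are orthonormal and orthogonal to all affine functions. Define the isometry $\iota:\R^D\to L^2(\Omega)$ by $(\iota u)(w)=\sum_iu_ih_i(w_1)$. Then $\iota u$ is bounded by $2\sqrt D\|u\|_\infty$ and is $6\pi D^{3/2}\|u\|_\infty$-Lipschitz.

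Let $F_p$ and $\psi$ be the step functions on the three thirds of $[0,1)$ with values
\[
F_p=(p,\,2p,\,1/2),\qquad\psi=\sqrt{3/5}\,(2,\,-1,\,0).
\]
Then $\psi\perp F_p$, $\|\psi\|=1$, $\int F_p=p+1/6$ and $q:=\int\psi=1/\sqrt{15}$. An \emph{active} context is a triple $x=(p,c,u)$ with $8\rho\le p\le1/10$, $|c|\le1/20$ and $\|u\|_\infty\le\rho/\sqrt D$. For $s<1$, set
\[
\phi(x,\pm,w,s)=\Big(1\pm\frac{qc}{p+1/6}\Big)F_p(s)\pm(\iota u)(w)\psi(s).
\]
The bracket lies in $[0.9,1.1]$ and $|\iota u|\le p/4$. So this is the CDF of a law on $\{0,\frac13,\frac23,1\}$. Its operator lies in the convex set
\[
\mathfrak L=\big\{\kappa\,\one\otimes\one+\iota A\iota^*:\ \tfrac1{15}\le\kappa\le\tfrac18,\ A\succeq0,\ A_{ii}\le\rho^2/D\big\},
\]
with $A=uu^\top$ for both actions. For any $\theta\in L^2(\Omega)$,
\begin{equation}\label{eq:gap}
\cT(\Phi^{x,-}\theta)-\cT(\Phi^{x,+}\theta)=2q\big(c\ip\theta\one+\ip u{\iota^*\theta}\big),\qquad
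\ip\psi{\Phi^{x,\pm}\theta}=\pm\ip u{\iota^*\theta}.
\end{equation}

To make the set of operators exactly $\mathfrak L$, we add one context for each pair $(\kappa,A)$. These contexts are never presented. Applying Lemma~\ref{lem:flat} to the rows of $A^{1/2}$ gives $A=BB^\top$ with $|B_{ij}|\le C\rho\sqrt{\log T}/D$. For both actions and $s<1$, take
\[
\phi=\sqrt{\kappa-1/192}+\frac{s-1/2}4+\sum_{i,j}B_{ij}h_i(w_1)h_j(s).
\]
The double sum has supremum and Lipschitz constant $O(\rho D\sqrt{\log T})=o(1)$. So $\phi$ is increasing in $s$ with values in $(0,1)$, and its operator is $\kappa\one\otimes\one+\iota A\iota^*$.

All the bases are $o(1)$-Lipschitz in $w$, and all the kernels are at least $1/15-4\rho^2\ge1/20$. Since $\tr A\le\rho^2$, we may take $\tau_1=1$ and $\tau_{j+1}=2\rho^2/j$ for $j\le D$, followed by a sufficiently small positive tail. By \eqref{eq:small}, $\sum\tau_k^\gamma\le2$. Assumptions~\ref{a2} and~\ref{a3} hold.

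\paragraph{Step 3: The estimate.}
Let $\theta^*=\one+\iota\vartheta$, and present active contexts $(p_t,c_t,u_t)$. Then $\cU_n=\kappa_n\one\otimes\one+\iota A_n\iota^*$, where $\kappa_n\ge n/15$ and $A_n=\sum_{t\le n}u_tu_t^\top$. Put $\xi_t=\pm\ip\psi{\zeta_t}$, with the sign of $a_t$. By \eqref{eq:decomp},
\begin{equation}\label{eq:coords}
\iota^*\hat\theta_n-\vartheta=-r(A_n/\lambda_n)\vartheta+\lambda_n^{-1}g(A_n/\lambda_n)\sum_{t\le n}u_t\xi_t.
\end{equation}
Under any policy, the $\xi_t$ are martingale differences bounded by one. Since $\ip\psi{\mathbb I_y}=0$ for $y\ge2/3$, their conditional variance is at most $3p_t$. When $p_t=1/10$, it is bounded below by a positive constant. In the direction $\one$, \eqref{eq:filter} and \eqref{eq:decomp} give, for $n\ge T/2$,
\begin{equation}\label{eq:const}
\E\big(\ip{\hat\theta_n}\one-1\big)^2\le C\big((\lambda/T)^2+1/T\big)\le CN^{-3}.
\end{equation}

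\paragraph{Step 4: The context sequences.}
Call the last $(k+2J)\ell\le T/2$ rounds the \emph{attack}. It spends $\ell$ rounds on each update $v$ of the path, with
\[
p_t=8\rho,\qquad u_t=\sqrt{\sigma/\ell}\;Ov.
\]
The scale $\sigma$, the orthogonal matrix $O$ and the offsets $c_t$ are chosen below. Let $V_n$ be the matrix reached on the path after round $n$. A \emph{probe} is the $(i+1)$st round of a marked update, where $1\le i\le t_0\ell$. There are $T^{1-o(1)}$ probes.

Let $t'=0$ for the fixed sequence and $t'=t_0$ for the adaptive one. For each attack round $t$, with $n=t-1$, put
\[
H_t=\sqrt{\sigma/\ell}\;\ip v{f\big(\sigma(V_n+t'I)/\lambda_n\big)\theta}.
\]
Here $\lambda/2\le\lambda_n\le\lambda$. If $\log(\sigma/\lambda)$ is uniform on $[-\Delta-1,\Delta]$, then \eqref{eq:probe} bounds the mean of $|H_t|$ from below at every probe. We can therefore fix $\sigma$ in this range so that
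\begin{equation}\label{eq:sumH}
\sum_{\rm probes}|H_t|\ge T^{1-o(1)}\rho N^{-\alpha/(2\pi)}.
\end{equation}

\emph{The fixed sequence.} Before the attack, present $(1/10,0,0)$. By Lemma~\ref{lem:flat}, choose $O$ to flatten $\theta$, all the updates $v$, and all the vectors $r(\sigma V_n/\lambda_n)\theta$. Let $\vartheta=O\theta/\log T$. Then $\|\iota\vartheta\|_\infty=o(1)$, so $\theta^*\in\cC$. Put $B_t=-H_t/\log T$ and $\Theta=1$, and let $\mathcal E$ be the sure event.

\emph{The adaptive sequence.} We use it only when $J\ge\lambda$. Let $\vartheta=0$. For the first $D\lfloor T/(2D)\rfloor$ rounds take $p_t=1/10$ and $c_t=0$, and let $u_t$ cycle through a flat orthonormal basis, scaled so that $\sum u_tu_t^\top=t_0\sigma I$. Then present $(1/10,0,0)$ until the attack.

Let $W=\sum u_t\xi_t$ over these rounds. By Azuma's inequality, its coordinates are sub-Gaussian with variance proxy $t_0\sigma$. Hence $\E\|W\|^4\le C(t_0\sigma D)^2$, while $\E\|W\|^2\ge t_0\sigma D/C$. By the Paley--Zygmund inequality and a union bound, the event
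\[
\mathcal E=\big\{\|W\|^2\ge t_0\sigma D/C,\ \ \|W\|_\infty^2\le Ct_0\sigma\log T\big\}
\]
has probability bounded away from zero, for a suitable $C$. On $\mathcal E$ the vector $W$ is flat. The adversary then chooses $O$ that maps $\theta$ to a positive multiple of $W$ and flattens the updates. Off $\mathcal E$ it keeps presenting $(1/10,0,0)$. Put $B_t=H_t\|W\|/(\lambda_{t-1}\|\theta\|)$ and $\Theta=\sqrt{J/\lambda}$.

In both cases $1\le\Theta\le\sqrt N$. On $\mathcal E$ we have $|B_t|=T^{o(1)}\Theta|H_t|$ uniformly, and $A_n=\sigma O(V_n+t'I)O^\top$. By \eqref{eq:coords}, for $n=t-1$,
\begin{equation}\label{eq:pred}
\ip{u_t}{\iota^*\hat\theta_n-\vartheta}=B_t+\ip{u_t}{Y_n},\qquad
Y_n=\lambda_n^{-1}g(A_n/\lambda_n)\sum_{\text{attack rounds }j\le n}u_j\xi_j.
\end{equation}
Finally, set $c_t=-\ip{u_t}\vartheta-B_t/2$. This is allowed, since $|c_t|\le T^{o(1)}\rho\sqrt N=o(1)$. For the fixed sequence, all contexts are deterministic.

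\paragraph{Step 5: The noise during the attack is negligible.}
Condition on the history before the attack, which determines all the $u_j$ and $A_n$. For a unit vector $e$, the variable $\ip e{Y_n}$ is a sum of martingale differences bounded by $C\rho$. Its total conditional variance is at most
\begin{equation}\label{eq:var}
24\rho\,\sup_{z\ge0}z\lambda_n^{-2}g(z/\lambda_n)^2\le C\rho.
\end{equation}
Let $\delta=\rho N^{-1/2-\epsilon/8}$. By \eqref{eq:small}, \eqref{eq:const}, \eqref{eq:var} and Chebyshev's inequality, the event
\[
\mathcal E_t=\mathcal E\cap\big\{|\ip{u_t}{Y_{t-1}}|\le\delta,\ \ |c_t(\ip{\hat\theta_{t-1}}\one-1)|\le\delta\big\}
\]
has probability $\Pr(\mathcal E)-o(1)$, uniformly over attack rounds and policies.

Let $\underline B_t=T^{-o(1)}\Theta|H_t|$ be a deterministic lower bound for $|B_t|$ on $\mathcal E$, and let $\mathcal I$ be the set of probes with $\underline B_t\ge5\delta$. Since $\alpha\le\pi$, the quantity $5T\delta$ is smaller than the right side of \eqref{eq:sumH} by a power of $T$. Therefore
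\begin{equation}\label{eq:key}
\sum_{t\in\mathcal I}\underline B_t\ge T^{1-o(1)}\Theta\rho N^{-\alpha/(2\pi)}=T^{-o(1)}\sqrt{T\,(\Theta^2\lambda)\,JN^{-\alpha/\pi}}.
\end{equation}
Here $\Theta^2\lambda$ equals $\lambda$ for the fixed sequence and $J$ for the adaptive one.

\paragraph{Step 6: Conclusion.}
For $t\in\mathcal I$, on the event $\mathcal E_t$, equations \eqref{eq:gap} and \eqref{eq:pred} give $\|\Phi_t(\hat\theta_{t-1}-\theta^*)\|\ge\underline B_t/2$, whichever action is played. By \eqref{eq:key} and Cauchy--Schwarz,
\[
\E\Err(T)\ge T^{-o(1)}(\Theta^2\lambda)JN^{-\alpha/\pi}.
\]
An adaptive adversary uses the adaptive sequence if $J\ge\lambda$, and the fixed one otherwise. As $\epsilon$ is arbitrary, this proves the adaptive lower bound and the term $\lambda N^{1-\alpha/\pi}$ for fixed sequences.

For the remaining term $N$, take $\vartheta=0$, $p_t=1/10$ and $c_t=0$. In all $T$ rounds, let $u_t$ cycle through a flat orthonormal basis scaled by $\sqrt{C_1\lambda D/T}$. For $t>T/2$, the current direction has been used between $T/(3D)$ and $T/D$ times, so its eigenvalue $z$ is at least $C_1\lambda/3$. For large $C_1$ we then have $|r(z/\lambda_{t-1})|\le1/2$. By \eqref{eq:coords}, $\ip{u_t}{\iota^*\hat\theta_{t-1}}$ equals $1-r(z/\lambda_{t-1})$ times the average of the earlier $\xi_j$ in that direction. Its second moment is at least $D/(CT)$, so $\E\Err(T)\ge D/C$. \qed

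\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:igw} and the Lipschitz property of $\cT$,
\[
\E\Reg(T)\le2KT/\varsigma+\varsigma L^2\,\E\Err(T)/4.
\]
Insert the adaptive upper bound of Theorem~\ref{thm:error} and optimize $\varsigma$. This proves (i).

For the lower bounds, use the instances of Section~\ref{sec:hard}. Let $t\in\mathcal I$ and suppose that $\mathcal E_t$ holds. By \eqref{eq:gap} and the choice of $c_t$, the true utility of action $-$ minus that of action $+$ is $-qB_t$. By \eqref{eq:pred}, the estimated difference is $qB_t$ up to an error of at most $4q\delta$. Since $|B_t|\ge5\delta$, the two differences have opposite signs. A plug-in policy therefore has conditional expected regret at least $q\underline B_t/2$ in this round. Summing with \eqref{eq:key} and letting $\epsilon\downarrow0$ proves (ii), and also (iii) without projection.

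It remains to treat the projection on the fixed sequence. Let $t$ be a probe, $n=t-1$, and
\[
\theta^\circ=\one+\iota\iota^*\hat\theta_n=\one+\iota\big(\vartheta-r(A_n/\lambda_n)\vartheta+Y_n\big).
\]
The vectors $\vartheta$ and $r(A_n/\lambda_n)\vartheta$ are flat and have norm $O(1/\log T)$. By \eqref{eq:small} and \eqref{eq:var}, each coordinate of $\sqrt D\,Y_n$ has increments and total conditional variance $O(N^{-\epsilon})$. Lemma~\ref{lem:freedman} and a union bound give $\sqrt D\|Y_n\|_\infty\le1/\log T$ with probability $1-o(1)$. On this event $\|\theta^\circ-\one\|_\infty=o(1)$, so $\theta^\circ\in\cC$.

For every $\theta'\in\cC$, the projection objective equals
\[
\kappa_n\big(1-\ip{\hat\theta_n}\one\big)^2+\ip{\iota^*(\theta'-\hat\theta_n)}{A_n\,\iota^*(\theta'-\hat\theta_n)}.
\]
The first term does not depend on $\theta'$, and the second vanishes at $\theta^\circ$. So every minimizer satisfies $\iota^*(\theta'-\hat\theta_n)\in\ker A_n$. At a probe we have $u_t=u_{t-1}$, which is orthogonal to $\ker A_n$. Hence every minimizer satisfies $\ip{u_t}{\iota^*\theta'}=\ip{u_t}{\iota^*\hat\theta_n}$ and $\ip{\theta'}\one=1$. By \eqref{eq:gap}, the sign argument above applies unchanged, however ties in the projection are broken.
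\end{proof}

\end{document}
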